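# THE EXACT COST OF PRIVACY IN TWO-GROUP FAIR LEARNING WITH CORRELATED COINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose a binary sensitive attribute is released by $\varepsilon$-private randomized response. The fairness violation of constrained risk minimization then has asymptotic relative efficiency $\tanh^2(\varepsilon/2)$ for balanced groups. Under demographic parity, the efficiency vanishes as one group becomes rare. We ask how much can be recovered by correlating the users' coins. The coins come from a dealer who sees features and labels but no sensitive attribute, and who is trusted to keep the coins secret. Each user must remain $\varepsilon$-private even if the learner and all other users collude.

For two groups and one $m$-valued report per user, we determine the local asymptotic minimax variance of the violation over all such protocols and all consistent learners, under standard regularity conditions. It equals the efficiency bound for data in which an explicit fraction $\omega_m$ of the attributes is observed without noise. For one-bit reports, the original estimator attains this bound, with efficiency at least $\tanh(\varepsilon/2)$ however imbalanced the groups are.

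## 1 INTRODUCTION

A learner who must equalize a model's behavior across demographic groups often sees only a privatized record of group membership. Randomized response is convenient here, because exact parity across the reported groups is equivalent to exact parity across the true groups (Mozannar et al., 2020).

*The Cost of Privacy in Fair Machine Learning* (henceforth CPF) computes the price of this approach. If each attribute is flipped with probability $\gamma=1/(1+e^\varepsilon)$, the asymptotic relative efficiency (ARE) of the fairness violation is $(1-2\gamma)^2$ for balanced groups. For a small minority it can be arbitrarily close to zero. CPF ends by asking for a more efficient method.

Randomized response can be run by handing each user a secret card that reads "tell the truth", "say 0" or "say 1". Much of the variance in CPF comes from chance fluctuations in how many cards of each kind are handed out. We show that a dealer can suppress these fluctuations without seeing any sensitive attribute, and we find the limit of what any dealer can achieve. A dealer who keeps the cards secret is an additional assumption relative to the usual local model. Under the regularity conditions of Section 3, our results for two groups have three features.

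1. **exact:** With $m$-valued reports, the optimal variance of a consistent learner is that of a missing-data problem with response rate
$$\omega_m=\begin{cases}1-e^{-\varepsilon(m-1)/2}, & m\text{ odd},\\ 1-e^{-\varepsilon(m-1)/2}/\cosh(\varepsilon/2), & m\text{ even}.\end{cases}\tag{1.1}$$
The lower bound allows arbitrary correlations, an arbitrarily long public message from the dealer, and sequential interaction.
2. **insensitive to imbalance:** With one-bit reports and the estimator of CPF unchanged, the ARE is at least $\omega_2=1-2\gamma$. At a fixed $\varepsilon$, this improves on CPF by an unbounded factor.
3. **sharp in the flip rate:** For noninteractive one-bit protocols and overlapping groups, the full gain is available if the flip rate may exceed $\gamma$ by much more than $n^{-1/2}$. If the excess is $o(n^{-1/2})$, no consistent learner improves on CPF in the local minimax sense.

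Section 2 defines the model and the protocol. Section 3 states the results, including an extension to more groups for which we do not claim optimality. Section 4 works out an example, and Section 5 discusses what remains open. The proofs are in the appendices.

### 1.1 RELATED WORK

Lamy et al. (2019) and Mozannar et al. (2020) enforce fairness on independently randomized attributes, and CPF derives the limit law of the resulting violation. With independent coins and binary inputs, randomized response is optimal even among interactive protocols (Kairouz et al., 2014). Steinberger (2024) develops efficiency theory for independent coins.

The closest work concerns correlated noise for sums. With real-valued reports, correlation recovers the accuracy of the central model, for approximate privacy (Allouah et al., 2024; Vithana et al., 2025) and for pure privacy (Pathegama et al., 2026). Our privacy requirement is the finite-alphabet version of the collusion guarantee in the last of these papers. Like that paper, we reserve a small part of the privacy budget for the correlation.

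For one-bit reports, Salehi et al. (2024) correlate pairs of users under a marginal privacy constraint. Their error bound gains a factor of about two at small $\varepsilon$. Zheng et al. (2025) also correlate pairs, with a first-order gain that vanishes when the two values are equally frequent. We are not aware of an earlier exact trade-off between privacy, report size and efficiency in our model, even for estimating a proportion.

Our construction uses forced response (Boruch, 1971), the truncated geometric mechanism (Ghosh et al., 2012), and soft balancing in the spirit of Efron (1971). The principle that fine stratification makes an unadjusted estimator efficient comes from experimental design (Bai et al., 2023).

## 2 PROBLEM SETUP

### 2.1 FAIRNESS CONSTRAINTS

Write $W=(X,Y)$, a Euclidean random vector, and let $A\in\{0,\dots,K\}$ be the sensitive attribute. The pairs $(W_i,A_i)$, $i\le n$, are IID from $P$. Let $e_a$ be the standard basis vectors of $\mathbb R^{K+1}$, and let $\eta_a(w)=\mathbb P(A=a\mid W=w)$.

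We use the linear-fractional constraints of CPF. Given functions $g_\theta(w)$ and $h(w)$, put $p=\mathbb E[h(W)e_A]$. Let $L$ be the matrix with rows $(e_k/p_k-e_0/p_0)^\top$, $k=1,\dots,K$. Its kernel is spanned by $p$. The fairness violation and the target parameter are
$$c(\theta)=L\,\mathbb E[g_\theta(W)e_A],\qquad \theta^\star\in\arg\min_{\theta\in\Theta}\{\mathbb E\,\ell(\theta;W):c(\theta)=0\}.\tag{2.1}$$
Demographic parity, equality of opportunity and risk parity all have this form.

### 2.2 PRIVATE REPORTS WITH CORRELATED COINS

Before anyone reports, a dealer draws $\xi=(\xi_0,\xi_1,\dots,\xi_n)$ from a law that may depend on $\mathbf W=(W_1,\dots,W_n)$. Given $\mathbf W$, the draw is independent of the attributes. The message $\xi_0$ is public and includes any randomness used by the learner.

The *coin* $\xi_i$ goes to user $i$. It is a table that assigns a report in $\{0,\dots,m-1\}$ to each attribute value and each list of earlier reports. Users speak once, in order, and publish $Z_i=\xi_i(A_i,Z_{<i})$. The protocol is *noninteractive* if the coins ignore earlier reports. A *learner* is a $\Theta$-valued function of the transcript $(\mathbf W,\xi_0,Z_1,\dots,Z_n)$.

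**Definition 2.1** (Privacy under collusion). *The protocol is $\varepsilon$-private if, for every value of $\mathbf W$ and all $i,a,a',z,z_{<i}$,*
$$\mathbb P\{\xi_i(a,z_{<i})=z\mid\mathbf W,\xi_{-i}\}\le e^\varepsilon\,\mathbb P\{\xi_i(a',z_{<i})=z\mid \mathbf W,\xi_{-i}\}\quad\text{a.s.}$$
*Here $\xi_{-i}$ consists of $\xi_0$ and the coins of all other users.*

The joint view of the learner and all other users is therefore $\varepsilon$-differentially private in $A_i$. For independent coins, this is ordinary local privacy of the attribute.

### 2.3 FAIR LEARNING WITH BALANCED DECKS

A *card* is a map $x$ from attributes to reports. We use two laws $\nu^\varepsilon$, each on a finite set $\mathcal C$ of cards. Each comes with a membership vector $U(z)\in\mathbb R^{K+1}$ and a response rate $\omega$.

- **Forced response.** The card is the identity with probability $\omega=(e^\varepsilon-1)/(e^\varepsilon+K)$. Each constant map has probability $1/(e^\varepsilon+K)$. Put $U(z)=e_z$. One such card implements the randomized response mechanism of CPF.
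- **Geometric** ($K=1$). Draw an integer $J$ with $\mathbb P(J=j)=\tanh(\varepsilon/2)e^{-\varepsilon|j|}$. The card sends $a$ to $a+J+\lfloor(m-1)/2\rfloor$, clipped to $[0,m-1]$. Put $U(z)=(1-\frac z{m-1},\frac z{m-1})^\top$. The probability $\omega$ of a nonconstant card is the sum of the $m-1$ largest atoms of $J$, which is $\omega_m$.

Both laws give $\varepsilon$-private channels. They coincide when $K=1$ and $m=2$.

Choose $\delta=\delta_n\in(0,\varepsilon)$ and an integer $M=M_n$ such that
$$\delta\to0,\qquad M\to\infty,\qquad M/\delta=o(\sqrt n).\tag{2.2}$$
Sort the users by a fixed Borel injection of $W_i$ into $\mathbb R$, for example by interleaving digits. Cut the sorted list into $M$ consecutive blocks whose sizes differ by at most one. Let $\nu_n=\nu^{\varepsilon-\delta}$. Independently for each block, of size $b$ say, the *balanced deck* deals cards $(x_1,\dots,x_b)$ with probability proportional to
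$$\prod_{i=1}^b\nu_n(x_i)\cdot\exp\Big\{-\delta\sum_{x\in\mathcal C}\big(N_x-\lceil b\nu_n(x)\rceil\big)_+\Big\},\qquad N_x=\#\{i:x_i=x\}.\tag{2.3}$$
Each copy of a card beyond its quota thus costs a factor $e^{-\delta}$. The protocol is noninteractive and does not depend on $P,\ell,g$ or $h$.

The learner solves
$$\widetilde\theta_n\in\begin{cases}\arg\min_{\theta\in\Theta}&\frac1n\sum_i\ell(\theta;W_i)\\[2pt] \text{subject to}&\left|\dfrac{\sum_ig_\theta(W_i)U_k(Z_i)}{\sum_ih(W_i)U_k(Z_i)}-\dfrac{\sum_ig_\theta(W_i)U_0(Z_i)}{\sum_ih(W_i)U_0(Z_i)}\right|\le\alpha_n,\quad 1\le k\le K,\end{cases}\tag{2.4}$$
where $0\le\alpha_n=o(n^{-1/2})$. An $o(1)$ error in the objective is allowed, and the output is arbitrary if the problem is infeasible. For forced response, (2.4) is exactly the estimator of CPF.

When $g_\theta(w)$ is not continuous in $\theta$, we require $\sqrt n\alpha_n$ to vanish slowly enough, at a rate that may depend on $P$. This is used only to ensure that feasible points exist near $\theta^\star$.

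### 2.4 LOCAL ASYMPTOTIC EFFICIENCY

A learner could output a fixed parameter that happens to be fair under $P$, so a lower bound must also consider nearby distributions. For bounded $s(W,A)$ with mean zero, let $dP_t=(1+ts)\,dP$, and let $c_t$ be the violation under $P_t$.

**Definition 2.2** (Local minimax variance). *For a sequence of learners $\theta_n$ and $v\in\mathbb R^K$, let*
$$\mathcal V_v=\sup_{s}\,\sup_{\Lambda>0}\,\liminf_{n\to\infty}\,\sup_{|t|\le n^{-1/2}}\mathbb E_{P_t}\min\big\{n\,(v^\top c_t(\theta_n))^2,\Lambda\big\}.$$
*The learner is regular with covariance $\Sigma'$ if $\sqrt n\,c_{t_n}(\theta_n)\xrightarrow{d}\mathcal N(0,\Sigma')$ under $P_{t_n}$, for every $s$ and every $t_n=O(n^{-1/2})$.*

A regular learner has $\mathcal V_v=v^\top\Sigma'v$, which is the asymptotic variance used in CPF. For $K=1$ we take $v=1$ and write $\mathcal V$. We call a learner *consistent* if $\theta_n\to\theta^\star$ in probability under $P$.

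## 3 PRIVACY COST WITH CORRELATED COINS

The following assumptions stand throughout. We take all suprema to be measurable, and we keep $P,\varepsilon,m,K$ fixed as $n\to\infty$.

1. **moments and continuity:** Every $p_a$ is positive. The function $h$ and the class $\{g_\theta\}$ have a square-integrable envelope. The map $\theta\mapsto g_\theta$ is continuous into $L^2(P)$, and the risk is continuous.
2. **complexity:** The class $\{g_\theta\}$ is $P$-Donsker, and $\{\ell(\theta;\cdot)\}$ is $P$-Glivenko–Cantelli.
3. **uniqueness and rank:** The set $\Theta\subset\mathbb R^d$ is compact. The solution $\theta^\star$ is unique and interior, and $c$ is differentiable there with rank $K$.

These conditions allow $g_\theta$ to be an indicator.

Since $c(\theta^\star)=0$, there is a $\kappa$ such that $r=g_{\theta^\star}-\kappa h$ satisfies $\mathbb E[r(W)e_A]=0$. Define
$$\psi=r(W)Le_A,\qquad \Sigma(\omega)=\operatorname{Var}(\mathbb E[\psi\mid W])+\frac1\omega\,\mathbb E\operatorname{Var}(\psi\mid W).\tag{3.1}$$
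The matrix $\Sigma(1)$ is the nonprivate covariance in CPF. In general, $\Sigma(\omega)$ is the classical efficiency bound when each attribute is observed independently with probability $\omega$ (Robins et al., 1994).

For two groups, write $\sigma^2=\Sigma(1)$, which we assume to be positive, and put $D=(1/p_0+1/p_1)^2$. Then
$$\Sigma(\omega)=\sigma^2+\frac{1-\omega}{\omega}D\,\mathbb E[r^2\eta_0\eta_1].\tag{3.2}$$
By comparison, the private variance in Theorem 3.1 of CPF can be rewritten (see Appendix D) as
$$\widetilde\sigma^2=\sigma^2+\frac{\gamma(1-\gamma)}{(1-2\gamma)^2}D\,\mathbb E[r^2].\tag{3.3}$$

Our main result identifies the optimum (see proofs in Appendices A–C).

**Theorem 3.1** (Exact privacy cost for two groups). *Let $K=1$, $\varepsilon>0$ and $m\ge2$. Under the standing assumptions:*

*(a) For every sequence of $\varepsilon$-private protocols with $m$-valued reports, every consistent learner has $\mathcal V\ge\Sigma(\omega_m)$.*

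*(b) The balanced geometric deck is $\varepsilon$-private for every $n$. With this deck, $\widetilde\theta_n$ is consistent and regular with variance $\Sigma(\omega_m)$.*

*The optimal ARE is therefore*
$$\frac{\sigma^2}{\Sigma(\omega_m)}=\frac{\omega_m}{\omega_m+(1-\omega_m)\chi}\ \ge\ \omega_m,\qquad \chi=\frac{\mathbb E\operatorname{Var}(\psi\mid W)}{\operatorname{Var}(\psi)}\in[0,1].\tag{3.4}$$

To interpret the theorem, split the variance into three parts. These come from sampling the features, from dealing the cards, and from the attributes of the users whose cards are nonconstant. Balanced decks remove the second part. Part (a) shows that no protocol can do more.

The second part is the one that hurts minorities. In (3.3), every user adds the same flip noise to the minority's statistics. In (3.2), a user's contribution is weighted by $\eta_0\eta_1$, which is small on average when one group is rare.

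The theorem also shows what longer reports are worth. By (1.1), $e^{-\varepsilon m/2}\le1-\omega_m\le e^{-\varepsilon(m-1)/2}$. An ARE of $1-\zeta$ on every two-group problem satisfying our assumptions is therefore attainable when $m\ge1+(2/\varepsilon)\log(1/\zeta)$. It is impossible when $m<(2/\varepsilon)\log(1/\zeta)$, because $\chi$ can approach one (Section 4). With independent coins, reports longer than one bit bring no gain.

### 3.1 GENERAL THEORY

**Multiple demographic groups.** Both arguments extend to any number of groups, although the two bounds no longer match.

**Theorem 3.2** (Privacy cost for $K+1$ groups). *Under the standing assumptions:*

*(a) For every sequence of $\varepsilon$-private protocols with $m$-valued reports, every consistent learner has $\mathcal V_v\ge v^\top\Sigma(\omega_m)v$ for all $v$.*

*(b) The balanced forced-response deck is $\varepsilon$-private. With this deck, the estimator of CPF is consistent and regular with covariance*
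$$\Sigma(\omega)\preceq\Sigma(1)/\omega,\qquad \omega=\frac{e^\varepsilon-1}{e^\varepsilon+K}.$$

**Distance from randomized response.** Under a balanced one-bit deck, each user's channel converges to the channel studied in CPF. The gain disappears if this convergence is too fast. For a noninteractive protocol with $K=1$ and $m=2$, define the excess flip rate
$$\rho_n=\sup_{\mathbf w}\frac1n\sum_{i=1}^n\Big[\mathbb P\{\xi_i(0)=1\mid\mathbf W=\mathbf w\}+\mathbb P\{\xi_i(1)=0\mid \mathbf W=\mathbf w\}-2\gamma\Big].$$

**Theorem 3.3** (Threshold at $n^{-1/2}$). *Under the standing assumptions, let $K=1$, $m=2$, and $0<\eta_1(W)<1$ almost surely.*

*(a) For noninteractive $\varepsilon$-private protocols with $\rho_n=o(n^{-1/2})$, every consistent learner has $\mathcal V\ge\widetilde\sigma^2$.*

*(b) If $\sqrt n\rho_n^*\to\infty$, there are balanced decks with $\rho_n\le\rho_n^*$ for large $n$ under which $\widetilde\theta_n$ has $\mathcal V=\Sigma(1-2\gamma)$.*

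The proof is in Appendix D. Ordinary randomized response has $\rho_n=0$, so the gain cannot be obtained by changing the learner alone.

## 4 AN EXAMPLE

Let $X$ be uniform on $[-1,1]$ and let $Y=X+X^2-\frac13$. Let $\eta_0=\pi_0(1+bX)$, where $0<\pi_0\le\frac12$ and $0<b<1$, and write $\pi_1=1-\pi_0$. We fit
$$g_\theta=\theta_1X+\theta_2(X^2-\tfrac13),\qquad\theta\in[-2,2]^2,$$
by least squares, subject to equal mean predictions in the two groups ($h\equiv1$).

Here $c(\theta)=-b\theta_1/(3\pi_1)$. Hence $\theta^\star=(0,1)$, $r=X^2-\frac13$, and the standing assumptions hold. Since $\mathbb Er^2=4/45$ and $\mathbb E[r^2X^2]=44/945$, we obtain
$$\frac{\sigma^2}{\widetilde\sigma^2}=\Big(1+\frac{e^\varepsilon}{(e^\varepsilon-1)^2\pi_0\pi_1}\Big)^{-1},\qquad\chi=1-\frac{11}{21}\,\frac{\pi_0}{\pi_1}b^2.$$
As $\pi_0\to0$, the ARE of CPF tends to zero, while the optimal ARE tends to $\omega_m$. So the improvement is unbounded, and the constant $\omega_m$ in (3.4) is sharp.

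| $\varepsilon$ | CPF, $\pi_0=0.5$ | CPF, $\pi_0=0.1$ | CPF, $\pi_0=0.01$ | $\omega_2$ | $\omega_4$ | $\omega_8$ |
|---|---|---|---|---|---|---|
| 0.25 | 0.015 | 0.0056 | 0.0006 | 0.124 | 0.318 | 0.586 |
| 1 | 0.214 | 0.089 | 0.011 | 0.462 | 0.802 | 0.973 |
| 2 | 0.580 | 0.332 | 0.052 | 0.762 | 0.968 | 0.999 |

Table 1: The ARE with independent coins, and the ARE guaranteed for every $\pi_0$ by balanced decks with one-, two- and three-bit reports. The entries are evaluations of the asymptotic formulas.

## 5 SUMMARY AND DISCUSSION

For two groups, an $m$-valued private report with correlated coins is worth exactly a fraction $\omega_m$ of a truthful report. The squared efficiency and the imbalance penalty found in CPF are both consequences of independent coins.

The guarantee does not hold against a party who learns a user's own coin, so the dealer must keep the coins secret and must not combine them with the reports. Our efficiency statements are asymptotic and are not uniform in the minority's share.

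Two questions remain open. The first is the exact optimum for three or more groups. The second is whether (1.1) remains optimal when only the public transcript must be private. Our lower bound uses privacy conditional on the other users' coins.

## A PROOF OF THE LOWER BOUNDS

We prove Theorem 3.2(a), which contains Theorem 3.1(a). Write $\lambda=e^\varepsilon$. The constant $\omega_m$ comes from the following inequality.

**Lemma A.1** (Coupling inequality). *Let $Z,Z'$ be jointly distributed on a set of $m$ points, with marginal probabilities within a factor $\lambda$ of each other. For any real function $G$, the difference $\Delta=G(Z')-G(Z)$ satisfies*
$$(\mathbb E\Delta)^2\le\omega_m\,\mathbb E\Delta^2.$$

*Proof.* Label the points $1,\dots,m$ so that $G$ is nondecreasing. By symmetry, assume $\mathbb E\Delta\ge0$. Passing to the quantile coupling preserves $\mathbb E\Delta$ and minimizes $\mathbb E\Delta^2$, so we may assume that coupling. By Cauchy–Schwarz,
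$$(\mathbb E\Delta)^2\le(\mathbb E\Delta_+)^2\le\mathbb P(Z'>Z)\,\mathbb E\Delta^2.$$
It remains to show that $\mathbb P(Z'>Z)\le\omega_m$.

Let $S$ have density $\tanh(\varepsilon/2)\lambda^{-|j|}$ on $(j-\frac12,j+\frac12)$, for each $j\in\mathbb Z$, and let $\Phi$ be its distribution function. This is the Tulap law of Awan & Slavković (2018). Shifting the density by one gives
$$\Phi(y+1)=\lambda\Phi(y)\quad(y\le-\tfrac12),\qquad 1-\Phi(y+1)=\frac{1-\Phi(y)}\lambda\quad(y\ge-\tfrac12).$$

Let $F,F'$ be the distribution functions of $Z,Z'$, and generate both variables from the uniform variable $\Phi(S)$. Then $Z'>Z$ exactly when $F'(j)<\Phi(S)\le F(j)$ for some $j\le m-1$. This event is empty if $F'(j)\in\{0,1\}$. Otherwise write $F'(j)=\Phi(y_j)$. The inequalities $F(j)\le\lambda F'(j)$ and $1-F(j)\ge(1-F'(j))/\lambda$ imply $F(j)\le\Phi(y_j+1)$.

Thus $Z'>Z$ forces $S$ into a union of at most $m-1$ unit intervals. Such a set has probability at most the sum of the $m-1$ highest steps of the density, which is $\omega_m$. $\square$

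**Lemma A.2** (Information inequality). *Consider any data distribution and any $\varepsilon$-private protocol with $m$-valued reports. For every bounded function $T$ of the transcript and every bounded $s$,*
$$\operatorname{Cov}\Big(T,\sum_is(W_i,A_i)\Big)^2\le nI(s)\operatorname{Var}T,\qquad I(s)=\operatorname{Var}(\mathbb E[s\mid W])+\omega_m\mathbb E\operatorname{Var}(s\mid W).$$

*Proof.* First condition on $\mathbf W$. The attributes are then independent of each other and of $\xi$. Let
$$\mathcal F_i=\sigma(\xi,A_1,\dots,A_i),\qquad d_i=\mathbb E[T\mid\mathcal F_i]-\mathbb E[T\mid\mathcal F_{i-1}].$$
Fix $i$, and abbreviate $s_a=s(W_i,a)$ and $\eta_a=\eta_a(W_i)$.

The transcript depends on $(\xi_i,A_i)$ only through $Z_i$. Therefore $\mathbb E[T\mid\mathcal F_i]=G_i(Z_i)$, where the function $G_i$ is determined by $\mathcal H_i=\sigma(\xi_{-i},A_{<i})$. The earlier reports $Z_{<i}$ are also determined by $\mathcal H_i$. Put
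$$\Delta_{ab}=G_i(\xi_i(a,Z_{<i}))-G_i(\xi_i(b,Z_{<i})).$$
Averaging over $A_i$ given $\mathcal F_{i-1}$ yields
$$\operatorname{Cov}(T,s_{A_i})=\tfrac12\sum_{a,b}\eta_a\eta_b(s_a-s_b)\,\mathbb E\Delta_{ab},\qquad \mathbb Ed_i^2=\tfrac12\sum_{a,b}\eta_a\eta_b\,\mathbb E\Delta_{ab}^2.$$

By Definition 2.1, Lemma A.1 applies conditionally on $\mathcal H_i$. With Jensen's inequality, it gives $(\mathbb E\Delta_{ab})^2\le\omega_m\mathbb E\Delta_{ab}^2$. Cauchy–Schwarz now shows that
$$\operatorname{Cov}(T,s_{A_i})^2\le\omega_m\operatorname{Var}(s_{A_i})\,\mathbb Ed_i^2.$$
Sum over $i$ and use $\sum_i\mathbb Ed_i^2\le\operatorname{Var}T$. Making the conditioning explicit again, we have
$$\Big|\operatorname{Cov}\Big(T,\sum_is(W_i,A_i)\,\Big|\,\mathbf W\Big)\Big|\le\operatorname{Var}(T\mid\mathbf W)^{1/2}\Big(\omega_m\sum_i\operatorname{Var}(s\mid W_i)\Big)^{1/2}.$$

The covariance of the two conditional means is at most $\{\operatorname{Var}(\mathbb E[T\mid\mathbf W])\cdot n\operatorname{Var}(\mathbb E[s\mid W])\}^{1/2}$ in absolute value. The law of total covariance and one more application of Cauchy–Schwarz finish the proof. $\square$

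We next pass from information to fairness violations. Differentiating the ratios that define $c_t$, and using Assumption 1, gives
$$c_t(\theta)=c(\theta)+t\{\mathbb E[\psi s]+o(1)\}\qquad\text{as }(\theta,t)\to(\theta^\star,0).\tag{A.1}$$
Let $s_t=s/(1+ts)$ be the score of $P_t$. The next proof is the van Trees argument (Gill & Levit, 1995).

**Lemma A.3** (From information to violations). *Let $I$ be a nonnegative quadratic form. Suppose that, for every bounded mean-zero $s$ and every uniformly bounded sequence of transcript statistics $T$,*
$$n^{-1/2}\Big|\operatorname{Cov}_{P_t}\Big(T,\sum_is_t(W_i,A_i)\Big)\Big|\le\sqrt{I(s)\operatorname{Var}_{P_t}T}+o(1)\tag{A.2}$$
*uniformly in $|t|\le n^{-1/2}$. Then every consistent learner has $\mathcal V_v\ge(\mathbb E[v^\top\psi s])^2/I(s)$ whenever $I(s)>0$.*

*Proof.* Put $\Gamma=\mathbb E[v^\top\psi s]$. Let $T$ be $-\sqrt n\,v^\top c(\theta_n)$ clipped to $[-|\Gamma|,|\Gamma|]$. Write $t=u/\sqrt n$ with $|u|\le1$.

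The law of $\xi$ given $\mathbf W$ does not depend on $t$. The joint laws of data and coins under $P_t$ are therefore contiguous to those under $P$, and $\theta_n\to\theta^\star$ under $P_t$. By (A.1), for each $u$,
$$\mathbb E_{P_t}(T-\Gamma u)^2\le\mathbb E_{P_t}\min\{n(v^\top c_t(\theta_n))^2,4\Gamma^2\}+o(1).\tag{A.3}$$

The bias $b(u)=\mathbb E_{P_t}T-\Gamma u$ is a polynomial in $u$, and $|\Gamma+b'(u)|$ is the left side of (A.2). The density $q(u)=\cos^2(\pi u/2)$ on $[-1,1]$ has $\int q'^2/q=\pi^2$. Integration by parts gives $\Gamma=\int q(\Gamma+b')+\int q'b$. By (A.2) and Cauchy–Schwarz,
$$|\Gamma|\le\sqrt{I(s)+\pi^2}\,\Big(\int q(u)\,\mathbb E_{P_t}(T-\Gamma u)^2\,du\Big)^{1/2}+o(1).$$
Together with (A.3) and dominated convergence, this yields $\mathcal V_v\ge\Gamma^2/(I(s)+\pi^2)$. Replace $s$ by $Rs$ and let $R\to\infty$. $\square$

*Proof of Theorem 3.2(a).* Apply Lemma A.2 to $s_t$ under $P_t$. Since $s$ is bounded, the information in that lemma converges to $I(s)$ as $t\to0$, so (A.2) holds. Let
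$$s^*=v^\top\big\{\mathbb E[\psi\mid W]+(\psi-\mathbb E[\psi\mid W])/\omega_m\big\}.$$
Then $\mathbb E[v^\top\psi s^*]=I(s^*)=v^\top\Sigma(\omega_m)v$, which we may assume is positive. Approximate $s^*$ in $L^2(P)$ by bounded mean-zero functions and apply Lemma A.3. $\square$

## B PROPERTIES OF BALANCED DECKS

Here $C$ denotes constants that do not depend on $n$. Note that $\nu_n\to\nu:=\nu^\varepsilon$, which is positive on all of $\mathcal C$.

**Lemma B.1** (Privacy and balance). *The balanced deck is $\varepsilon$-private. In each block of size $b$, it satisfies $\mathbb E|N_x-b\nu_n(x)|\le C/\delta$.*

*Proof.* Let $q_x=\lceil b\nu_n(x)\rceil$, and let $N^{-i}$ count the cards of the other users in the block. By (2.3),
$$\mathbb P(\xi_i=x\mid\mathbf W,\xi_{-i})\ \propto\ \nu_n(x)\exp(-\delta\mathbf 1\{N_x^{-i}\ge q_x\}).\tag{B.1}$$
The exponential factors lie in $[e^{-\delta},1]$, and $\nu_n$ gives an $(\varepsilon-\delta)$-private channel. This proves privacy.

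Let $\nu_{\min}=\min_x\nu_n(x)$, and suppose $N_x^{-i}=l\ge q_x$. Since $\sum_yN_y^{-i}=b-1<\sum_yq_y$, some card $y\ne x$ is unpenalized in (B.1). The conditional odds of $\xi_i=x$ are therefore at most
$$\frac{\nu_n(x)}{1-\nu_n(x)+\nu_{\min}(e^\delta-1)}\le o_x:=\frac{\nu_n(x)}{(1-\nu_n(x))(1+\nu_{\min}\delta)}.$$
Summing over $i$, for $q_x\le l<b$,
$$(l+1)\,\mathbb P(N_x=l+1)=\sum_i\mathbb P(\xi_i=x,N_x^{-i}=l)\le o_x(b-l)\,\mathbb P(N_x=l).$$
Because $l\ge b\nu_n(x)$, this gives $\mathbb P(N_x=l+1)\le\mathbb P(N_x=l)/(1+\nu_{\min}\delta)$. Hence $\mathbb E(N_x-q_x)_+\le1/(\nu_{\min}\delta)$. The deviations $N_x-b\nu_n(x)$ sum to zero, so
$$\mathbb E\sum_x|N_x-b\nu_n(x)|\le2|\mathcal C|\Big(1+\frac1{\nu_{\min}\delta}\Big).\qquad\square$$

Fix a card $x$ and put $y_i=\mathbf 1\{\xi_i=x\}$. Let block $B_j$ have size $b_j$ and contain $N_{jx}$ copies of $x$. For any numbers $f_i$ with block means $\bar f_j$,
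$$\sum_if_i(y_i-\nu_n(x))=\sum_j\sum_{i\in B_j}(f_i-\bar f_j)y_i+\sum_j\bar f_j(N_{jx}-b_j\nu_n(x)).\tag{B.2}$$
Suppose $|f_i|\le F(W_i)$, and recall that $b_j\ge n/(2M)$ for large $n$. By Lemma B.1, the last sum is then dominated by a variable that depends on $f$ only through $F$ and has expectation at most
$$C(M/\delta)\,\mathbb EF=o(\sqrt n).\tag{B.3}$$

**Lemma B.2** (The dealing noise vanishes). *The sum $\sum_if(W_i)(y_i-\nu_n(x))$ is $o_P(\sqrt n)$ if $f\in L^2(P)$, and $o_P(n)$ if $f\in L^1(P)$.*

*Proof.* Let $f\in L^2(P)$, and consider the first sum on the right of (B.2). Given $\mathbf W$, the blocks are independent and each is exchangeable. Block $j$ therefore contributes mean zero and variance
$$(\mathbb Ey_i-\mathbb Ey_iy_{i'})\sum_{l\in B_j}(f_l-\bar f_j)^2\le\sum_{l\in B_j}(f_l-\bar f_j)^2,$$
where $i\ne i'$ belong to $B_j$.

Step functions of the sorting key are dense in $L^2$ of the law of $W$. Any such function $f'$ is nonconstant on a bounded number of blocks. Thus
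$$\mathbb E\sum_j\sum_{l\in B_j}(f_l-\bar f_j)^2\le2n\|f-f'\|_2^2+O(n/M).$$
The left side is therefore $o(n)$. With (B.3), this proves the first claim. The second follows by truncating $f$. $\square$

**Lemma B.3** (Central limit theorem). *Let $\phi(w,a,x)$ be vector valued and in $L^2(P)$ for each $x$. Put $\bar\phi(w,x)=\mathbb E[\phi(W,A,x)\mid W=w]$. Then $n^{-1/2}\sum_i\{\phi(W_i,A_i,\xi_i)-\mathbb E_{P\times\nu_n}\phi\}$ is asymptotically normal with mean zero and covariance*
$$\operatorname{Var}\Big(\sum_x\nu(x)\bar\phi(W,x)\Big)+\sum_x\nu(x)\,\mathbb E\operatorname{Var}(\phi(W,A,x)\mid W).$$

*Proof.* It suffices to treat scalar $\phi$. By Lemma B.2,
$$\sum_i\bar\phi(W_i,\xi_i)=\sum_i\sum_x\nu_n(x)\bar\phi(W_i,x)+o_P(\sqrt n).$$
After centering and scaling, the IID central limit theorem gives a normal limit with the first variance.

Given $(\mathbf W,\xi)$, the terms $(\phi-\bar\phi)(W_i,A_i,\xi_i)$ are independent and centered. Their average conditional variance converges in probability to the second variance, by the $L^1$ part of Lemma B.2. They are dominated by the IID square-integrable variables $\max_x|(\phi-\bar\phi)(W_i,A_i,x)|$, so the conditional Lindeberg condition holds in probability. The conditional characteristic function of their normalized sum thus converges in probability to a fixed Gaussian one. The two parts consequently converge jointly to independent normals. $\square$

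For a class $\mathcal G$, let $\mathcal R_n(\mathcal G)=\mathbb E\sup_{f\in\mathcal G}|\sum_i\varsigma_if(W_i)|$, where the $\varsigma_i$ are independent uniform signs.

**Lemma B.4** (Uniform bound). *If $\mathcal G$ has an integrable envelope $F$, then for all $a$ and $x$,*
$$\mathbb E\sup_{f\in\mathcal G}\Big|\sum_if(W_i)\mathbf 1\{A_i=a,\xi_i=x\}-n\nu_n(x)\mathbb E[f\mathbf 1\{A=a\}]\Big|\le4\mathcal R_n(\mathcal G)+C(M/\delta)\mathbb EF.$$

*Proof.* Put $f_i=f(W_i)\mathbf 1\{A_i=a\}$. By Jensen's inequality, deleting terms cannot increase a conditional Rademacher average. Symmetrization therefore bounds the contribution of $\nu_n(x)\sum_i(f_i-\mathbb Ef_i)$ by $2\mathcal R_n(\mathcal G)$. By (B.2) and (B.3), only $\sum_j\sum_{i\in B_j}(f_i-\bar f_j)y_i$ remains.

Condition on the data and on the card counts. Let $y'$ be an independent uniform rearrangement of $y$ within blocks. The remaining sum equals $\mathbb E[\sum_if_i(y_i-y_i')\mid y]$. Its expected supremum is thus at most that of $|\sum_if_i(y_i-y_i')|$.

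In each block, the sets $\{i:y_i>y_i'\}$ and $\{i:y_i<y_i'\}$ have equal size. Match them uniformly at random. Exchanging the two positions of a matched pair, in both $y$ and $y'$, preserves the probability of the configuration. Given the unordered pairs, their orientations are therefore independent and uniform. Hence $\sum_if_i(y_i-y_i')$ is a Rademacher sum of differences $f_i-f_{i'}$ over disjoint pairs. Splitting it into two sums bounds its expected supremum by $2\mathcal R_n(\mathcal G)$. $\square$

## C PROOF OF THE UPPER BOUNDS

We prove Theorems 3.1(b) and 3.2(b) together. Privacy was shown in Lemma B.1.

**Structure of the cards.** Let $\tau(x)$ be the indicator that card $x$ is nonconstant, so that $\mathbb E_\nu\tau=\omega$. For both card laws,
$$U(x(a))=\beta\tau(x)e_a+V(x),$$
where $V(x)\ge0$ does not depend on $a$. Here $\beta=1$ for forced response, and $\beta=1/(m-1)$ for geometric cards.

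Let $Q_n$ be the matrix with columns $\mathbb E_{\nu_n}U(x(a))$. Then
$$Q_n\to Q=\beta\omega I+(\mathbb E_\nu V)\mathbf 1^\top.$$
The columns of $Q$ sum to one, and $Q$ acts as multiplication by $\beta\omega$ on vectors with zero sum. So $Q$ is invertible. The entries of $Qp$ are positive.

**Expansion of the constraints.** Define
$$\widehat G(\theta)=\frac1n\sum_ig_\theta(W_i)U(Z_i),\quad\widehat H=\frac1n\sum_ih(W_i)U(Z_i),\quad S_n=\frac1n\sum_ir(W_i)U(Z_i).$$
Let $\mu(\theta,k)=\mathbb E[(g_\theta-kh)e_A]$. For every real $k$, we have $c(\theta)=L\mu(\theta,k)$. By Lemma B.3, both $S_n$ and $\widehat H-Q_np$ are $O_P(n^{-1/2})$.

A Donsker class with a square-integrable envelope has $\mathcal R_n=O(\sqrt n)$. Its differences of $L^2$ norm at most $t_n$ have $\mathcal R_n=o(\sqrt n)$ whenever $t_n\to0$ (van der Vaart & Wellner, 1996, Lemmas 2.3.6 and 2.3.11). Lemma B.4 therefore gives
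$$\sup_\theta\|\widehat G(\theta)-Q\mu(\theta,0)\|=o_P(1).\tag{C.1}$$
It also gives, whenever $(\theta_n,k_n)\to(\theta^\star,\kappa)$ in probability,
$$\widehat G(\theta_n)-k_n\widehat H=Q_n\mu(\theta_n,k_n)+S_n+o_P(n^{-1/2}).\tag{C.2}$$

**Feasibility.** We show that each neighborhood of $\theta^\star$ contains a feasible point with probability tending to one. Let $R$ be a right inverse of the Jacobian of $c$ at $\theta^\star$, so that $c(\theta^\star+Ry)=y+o(\|y\|)$.

Suppose first that $g_\theta(w)$ is continuous in $\theta$. Define $\widehat L$ like $L$, with $Q^{-1}\widehat H$ in place of $p$. By (C.1), the function $\widehat c=\widehat LQ^{-1}\widehat G$ converges to $c$ uniformly in probability. For each sufficiently small ball around zero, the map $y\mapsto y-\widehat c(\theta^\star+Ry)$ then sends the ball into itself with probability tending to one. Brouwer's theorem gives a zero of $\widehat c$. At that point $\widehat G$ is proportional to $\widehat H$, so the differences in (2.4) all vanish.

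For general $g$, take $\theta_n=\theta^\star-RLQ_n^{-1}S_n$. Then $L\{\mu(\theta_n,\kappa)+Q_n^{-1}S_n\}=o_P(n^{-1/2})$. Since $\ker L$ is spanned by $p$, there are $k_n\to\kappa$ in probability with
$$\mu(\theta_n,k_n)+Q_n^{-1}S_n=o_P(n^{-1/2}).$$
By (C.2), the differences in (2.4) are $o_P(n^{-1/2})$ at $\theta_n$. They are thus at most some deterministic $a_n=o(n^{-1/2})$ with probability tending to one. The requirement in Section 2.3 is that $\alpha_n\ge a_n$.

**Consistency.** Put $\widehat k=\widehat G_0(\widetilde\theta_n)/\widehat H_0=O_P(1)$. Feasibility gives
$$\widehat G(\widetilde\theta_n)-\widehat k\widehat H=o_P(n^{-1/2}).\tag{C.3}$$
By (C.1), $c(\widetilde\theta_n)=o_P(1)$. By the preceding step and the Glivenko–Cantelli property, the risk of $\widetilde\theta_n$ is at most that of $\theta^\star$ plus $o_P(1)$. Compactness, continuity and uniqueness imply $\widetilde\theta_n\to\theta^\star$ in probability. It follows that $\widehat k\to\kappa$ in probability.

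**Limit law.** Combining (C.2) and (C.3), we get
$$\sqrt n\,c(\widetilde\theta_n)=-\frac1{\sqrt n}\sum_i\phi(W_i,A_i,\xi_i)+o_P(1),\qquad\phi(w,a,x)=r(w)LQ^{-1}U(x(a)).$$
Since $\mathbb E[re_A]=0$, we have $\mathbb E_{P\times\nu_n}\phi=0$. The definition of $Q$ gives $\sum_x\nu(x)\phi(\cdot,\cdot,x)=\psi$. The entries of $e_a-\eta(w)$ sum to zero, so
$$\phi-\bar\phi=\beta\tau(x)\,rLQ^{-1}(e_a-\eta)=\frac{\tau(x)}\omega\big(\psi-\mathbb E[\psi\mid W]\big).$$
Lemma B.3 now gives $\sqrt n\,c(\widetilde\theta_n)\xrightarrow{d}\mathcal N(0,\Sigma(\omega))$.

**Regularity.** Passing to subsequences, assume $\sqrt nt_n\to u$. The log-likelihood ratio of the data and coins is
$$un^{-1/2}\sum_is(W_i,A_i)-\tfrac12u^2\mathbb Es^2+o_P(1).$$
Apply Lemma B.3 to $(\phi,s)$. The asymptotic cross-covariance is
$$\operatorname{Cov}(\mathbb E[\psi\mid W],\mathbb E[s\mid W])+\frac{\mathbb E_\nu\tau}\omega\,\mathbb E\operatorname{Cov}(\psi,s\mid W)=\mathbb E[\psi s].$$
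By Le Cam's third lemma, $\sqrt n\,c(\widetilde\theta_n)\xrightarrow{d}\mathcal N(-u\mathbb E[\psi s],\Sigma(\omega))$ under $P_{t_n}$. By (A.1) and contiguity, replacing $c$ with $c_{t_n}$ cancels the shift. $\square$

## D PROOF OF THEOREM 3.3

**The variance of CPF.** Let $\omega=1-2\gamma$, and let $Z^\circ$ be an ordinary randomized response to $A$. Define
$$\phi^\circ(W,Z^\circ)=\frac{r(W)}\omega\Big(\frac{Z^\circ-\gamma}{p_1}-\frac{1-Z^\circ-\gamma}{p_0}\Big).$$
Put $\widetilde p_a=(1-\gamma)p_a+\gamma p_{1-a}$. On the event $Z^\circ=z$, we have $|\phi^\circ|=|r|\,\widetilde p_{1-z}/(\omega p_0p_1)$. Hence
$$\mathbb E(\phi^\circ)^2=\Big(\frac{\widetilde p_0\widetilde p_1}{\omega p_0p_1}\Big)^2\sum_{z=0}^1\frac{\mathbb E[r^2\mathbf 1\{Z^\circ=z\}]}{\widetilde p_z^{\,2}},$$
which is the formula for $\widetilde\sigma^2$ in CPF. Since $\mathbb E[\phi^\circ\mid W,A]=\psi$, the law of total variance gives (3.3).

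**Proof of (a).** Given $(\mathbf W,\xi_{-i})$, let user $i$ flip the values $0$ and $1$ with probabilities $\gamma+x_i$ and $\gamma+y_i$. Privacy implies $x_i+\lambda y_i\ge0$ and $y_i+\lambda x_i\ge0$. Solving for $x_i,y_i$ in terms of these two nonnegative quantities gives $|x_i|+|y_i|\le(x_i+y_i)/\omega$. Under any data distribution, therefore,
$$\sum_i\mathbb E(|x_i|+|y_i|)\le n\rho_n/\omega=o(\sqrt n).\tag{D.1}$$

We verify (A.2) with $I(s)=\mathbb E\widetilde s^{\,2}$, where $\widetilde s(W,Z^\circ)=\mathbb E[s\mid W,Z^\circ]$. Work under $P_t$, and put $\widetilde s_t(W,Z^\circ)=\mathbb E_{P_t}[s_t\mid W,Z^\circ]$. Center the bounded statistic $T$. We make two replacements in $\mathbb E[T\sum_is_t(W_i,A_i)]$.

First, condition on $(\mathbf W,\xi_{-i},A_{-i})$. Then $T$ is a function of $Z_i$. The conditional law of $(A_i,Z_i)$ is within $|x_i|+|y_i|$ in total variation of its law under ordinary randomized response. Under the latter law, $T\{s_t(W_i,A_i)-\widetilde s_t(W_i,Z_i)\}$ has mean zero. By (D.1), replacing every $s_t(W_i,A_i)$ with $\widetilde s_t(W_i,Z_i)$ changes the expectation by $o(\sqrt n)$.

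Second, given $(\mathbf W,Z_{<i})$, the law of $Z_i$ is within $\mathbb E[|x_i|+|y_i|\mid\mathbf W,Z_{<i}]$ in total variation of the law of $Z^\circ$ given $W=W_i$. Successive maximal couplings, using fresh randomness, produce IID copies $(W_i,Z_i^\circ)$ of $(W,Z^\circ)$ with
$$\sum_i\mathbb P(Z_i\ne Z_i^\circ)=o(\sqrt n).$$
Replacing every $\widetilde s_t(W_i,Z_i)$ with $\widetilde s_t(W_i,Z_i^\circ)$, while leaving $T$ unchanged, costs another $o(\sqrt n)$.

The final summands are IID and centered, with variance tending to $I(s)$. All errors are uniform in $|t|\le n^{-1/2}$. Cauchy–Schwarz now gives (A.2).

It remains to choose $s$. Let $E_k=\{w:|r(w)|\le k,\ \eta_0(w)\eta_1(w)\ge1/k\}$. For $w\in E_k$, the stochastic $2\times2$ matrix that maps $s(w,\cdot)$ to $\widetilde s(w,\cdot)$ has determinant at least $4\omega/k$. So there is a bounded mean-zero $s$ with
$$\widetilde s=\phi^\circ\mathbf 1_{E_k}-\mathbb E[\phi^\circ\mathbf 1_{E_k}].$$
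Since $\mathbb E\phi^\circ=0$, this function satisfies
$$\mathbb E[\psi s]=\mathbb E[\phi^\circ\widetilde s]=\mathbb E[(\phi^\circ)^2\mathbf 1_{E_k}]\ge I(s).$$
Also $\mathbb P(W\in E_k)\to1$, because $0<\eta_1<1$ almost surely. For large $k$, we thus have $\mathbb E[\phi^\circ\widetilde s]>0$, and hence $I(s)>0$. Lemma A.3 gives $\mathcal V\ge\mathbb E[(\phi^\circ)^2\mathbf 1_{E_k}]$, which increases to $\widetilde\sigma^2$.

**Proof of (b).** By (B.1), each flip probability of the balanced deck is at most $e^\delta/(1+e^{\varepsilon-\delta})\le e^{2\delta}\gamma$. Thus $\rho_n=O(\delta_n)$. Choose $\delta_n\to0$ with $\delta_n=o(\rho_n^*)$ and $\sqrt n\delta_n\to\infty$. Then let $M_n\to\infty$ slowly enough for (2.2) to hold, and apply Theorem 3.1(b). $\square$
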